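# Fixed-Amplitude Experiments for Data-Driven Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistently exciting inputs need not produce informative data on a nonlinear system. De Persis and Tesi restored informativity by scaling the experiment down, by a factor that depends on the unknown system. We study what can be guaranteed when the amplitude is fixed in advance and the state remains in a given box. For Lipschitz systems with $n$ states and $m$ inputs that satisfy a uniform accessibility condition, one open-loop input of length $O(r^{-(n+m)})$ makes the $r$-neighbourhood of the data fill a volume independent of $r$. This holds simultaneously for all systems in the class, all initial states and all disturbances below a fixed multiple of $r$. The order of the length is optimal. Rank and signal-to-noise conditions follow for every Lipschitz dictionary whose nontrivial combinations vanish only on null sets. For single-input strict-feedback systems with Lipschitz constant $\lambda$, the shortest input that guarantees full-rank data has a length between the orders $\lambda^{n(n-1)/2}$ and $\lambda^{n(n+1)}$. Finally, a bounded input eventually gives full rank on all bounded trajectories of all $C^1$ strict-feedback systems if and only if its windows have infinite dimension in the sense of Takens.

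## 1. Introduction

Direct data-driven control relies on experiments whose outcome is informative whatever the system happens to be. For controllable linear systems, persistently exciting inputs have this property (Willems et al., 2005). No other inputs do (Shakouri et al., 2025), and the guarantee survives bounded noise (Coulson et al., 2023). Controllers can then be computed from the data by semidefinite programming (De Persis and Tesi, 2020).

De Persis and Tesi (2021) showed that persistency of excitation does not suffice for nonlinear systems. They also showed that it does suffice once the input and the initial state are multiplied by a small enough factor. Their paper leaves three difficulties open. The factor is unknown, small signals are sensitive to noise, and the information obtained is local. Nonlocal designs based on a dictionary of nonlinear functions are now available (De Persis et al., 2023), but they take the richness of the data as a hypothesis.

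Several works address that hypothesis. Alsalti et al. (2023) construct inputs for Hammerstein systems and for single-input flat systems with particular basis functions. Musavi et al. (2026) prove finite-sample excitation for analytic dictionaries, when independent random noise acts on every state component. Boullé et al. (2026) show, for a fixed analytic system, that almost every input identifies it if one does. Space-filling designs aim at covering the state space, but evaluating their criterion requires a model (Witmeur et al., 2026). These results do not provide one input that works for a whole nonparametric class under arbitrary bounded disturbances.

This paper makes three contributions. The main one is to provide such an input, with a length of optimal order, for uniformly accessible Lipschitz systems whose state remains in a given box. The second is to bound from both sides the length needed for the rank condition of De Persis and Tesi on single-input strict-feedback systems. The third is to characterize the inputs that ensure this condition on bounded trajectories of $C^1$ strict-feedback systems, when neither the order nor the nonlinearity is bounded in advance.

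Some of the ideas are borrowed. Counting the cells that a trajectory can visit is standard in entropy and data-rate theory (Nair et al., 2004). Finding one input for all systems by a union bound follows the argument for universal traversal sequences of Aleliunas et al. (1979). The dimension used in Section 3.4, and its finiteness for outputs of smooth finite-dimensional systems, are due to Takens (1981, 1983). We need and prove a $C^1$ converse of that fact. A static Lipschitz counterpart is given by Balka and Keleti (2023).

Section 2 contains the background, Section 3 the results, and Section 4 some closing remarks.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm, to which all Lipschitz constants refer, and $\|\cdot\|$ for the Euclidean or spectral norm. The closed $r$-neighbourhood of a set $S$ in the maximum norm is $S^r$.

Consider the system
$$x(k+1)=f(x(k),u(k))+w(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
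and put $z=(x,u)$. An experiment of length $T$ gives the matrices
$$U_{0,T}=[u(0)\ \cdots\ u(T-1)],\quad X_{0,T}=[x(0)\ \cdots\ x(T-1)],\quad X_{1,T}=[x(1)\ \cdots\ x(T)].$$
Given a dictionary $Z:\mathbb R^{n+m}\to\mathbb R^N$ and a matrix $\Theta$, write
$$x(k+1)=\Theta Z(z(k))+d(k), \tag{2}$$
and collect the vectors $Z(z(k))$ and $d(k)$, $0\le k<T$, in $Z_{0,T}$ and $D_{0,T}$. For stabilization in the first approximation, $Z(z)=z$ and $\Theta$ is the Jacobian at the equilibrium. The design of De Persis and Tesi (2020) uses two conditions.

**Assumption 1.** Both $\begin{bmatrix}U_{0,T}\\ X_{0,T}\end{bmatrix}$ and $X_{1,T}$ have full row rank.

**Assumption 2.** $D_{0,T}D_{0,T}^\top\preceq\gamma X_{1,T}X_{1,T}^\top$.

The design needs $\gamma$ to be small. The known result on experiments is the following.

**Theorem 1** (De Persis and Tesi, 2021). *Let $w=0$, and let $f$ be smooth, with $f(0)=0$ and controllable linearization. Fix $x_0$, an input $u$ that is persistently exciting of order $n+1$, and $\gamma>0$. For all sufficiently small $\varepsilon>0$, the experiment $(\varepsilon x_0,\varepsilon u)$ satisfies Assumptions 1 and 2, with $d$ the linearization error.*

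We will use three classical facts.

**(F1)** (Kolmogorov and Tikhomirov, 1959.) For $0<\eta\le1$, the 1-Lipschitz functions $[-1,1]^d\to[-1,1]$ can be divided into at most $\exp(C_d\eta^{-d})$ classes of diameter at most $\eta$ in the uniform norm.

**(F2)** (Lempel, 1971.) For $1\le p\le q^L$, there is a sequence over $q$ symbols, of period $p$, whose $p$ windows of length $L$ are distinct.

**(F3)** (Whitney, 1934.) Let $\varphi$ be a map on a bounded set $E\subset\mathbb R^d$, and let $J$ be a uniformly continuous matrix function on $E$. Suppose that $\varphi(\xi)-\varphi(\xi')-J(\xi)(\xi-\xi')=o(|\xi-\xi'|)$ uniformly on $E$. Then $\varphi$ extends to a $C^1$ map on $\mathbb R^d$. (The hypotheses pass to the closure of $E$.)

## 3. Main results

The amplitude of the experiment is now fixed. We choose units in which the input lies in $\mathcal U=[-1,1]^m$ and the operating region is $\mathcal X=[-1,1]^n$. After an example, we address three questions:

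1. What can one input guarantee for all uniformly accessible Lipschitz systems?
2. How long must an input be to guarantee Assumption 1?
3. Which inputs guarantee Assumption 1 when no bound on the nonlinearity is known?

### 3.1 Experiment design issues at fixed amplitude

The initial state of a nonlinear system can store the future of the input.

**Example.** Let $\phi$ be smooth, with $\phi(0)=0$ and $\phi(s)=\operatorname{sign}s$ for $|s|\ge1/6$. The system
$$x_1(k+1)=x_2(k)+4x_1(k)-\phi(x_1(k)),\qquad x_2(k+1)=u(k)-\phi(x_1(k))$$
is globally feedback linearizable. For any input with values $\pm1$, put
$$x_1(k)=\sum_{j\ge0}4^{-j-1}u(k+j),\qquad x_2(k)=0.$$
Then $1/6\le|x_1(k)|\le1/3$ and $\phi(x_1(k))=u(k)$, so this is a trajectory in $\mathcal X$. It violates Assumption 1 for every $T$. Hence a single system defeats all inputs with values $\pm1$, whatever their order of excitation. ∎

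A Lipschitz system can retrieve only a bounded number of stored bits per step. The idea in what follows is to use inputs that carry more than that.

### 3.2 One input makes the data of all systems fill a volume

Let $F_\ell(x,v)$ be the state reached from $x$ with inputs $v_0,\dots,v_{\ell-1}$ and $w=0$. Let $\omega$ be a nondecreasing function with $\omega(s)\to0$ as $s\to0$.

**Assumption 3** (uniform accessibility). If $v_0,\dots,v_\ell$ are independent and uniform on $\mathcal U$, then
$$\mathbb P\big[(F_\ell(x,v),v_\ell)\in S\big]\le\omega(\operatorname{vol}S)$$
for all $x\in\mathcal X$ and all Borel sets $S\subset\mathbb R^{n+m}$.

For $\lambda\ge1$, let $\mathcal F=\mathcal F(\lambda,\ell,\omega)$ be the class of all $\lambda$-Lipschitz maps $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ satisfying Assumption 3. No stability is required.

**Remark 1.** Assumption 3 holds for some $\omega$ if $f$ is $C^1$ and, for each $x\in\mathcal X$, $\partial F_\ell/\partial v$ has rank $n$ for almost every $v$. For analytic $f$, one such $v$ for each $x$ suffices.

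To see this, let $x_j\to x$, $\operatorname{vol}S_j\to0$ and $\eta>0$. Cover $\mathcal U^{\ell+1}$, up to probability $\eta$, by finitely many small closed cubes of regular points. On each cube, complete the map $v\mapsto(F_\ell(x,v),v_\ell)$ by coordinates of $v$, so that its Jacobian is close to a fixed invertible matrix. The completed maps are bi-Lipschitz, and remain uniformly so with $x_j$ in place of $x$ for large $j$. The probability of reaching $S_j$ from $x_j$ is therefore at most $\eta+O(\operatorname{vol}S_j)$. Compactness of $\mathcal X$ gives the claim. ∎

Define the constants
$$b=\ell+1,\qquad K=(3\lambda)^b,\qquad G=(4K)^n,$$
and fix $V>0$ with $\omega(V)\le1/(4G)$.

Given an integer $q\ge2$, partition $[-1,1]$ into $q$ intervals of length $t=2/q$, and put $r=(K+1)t$. Products of these intervals are called *cells*. The *word* of an input is the sequence of cells of $\mathcal U$ that it visits.

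A trajectory of (1) is *admissible* if $f\in\mathcal F$, $|w(k)|\le t$ for all $k$, and $x(0),\dots,x(T)\in\mathcal X$. Its data set is $\Omega=\{z(0),\dots,z(T-1)\}$. We call an input *filling* if
$$\operatorname{vol}\Omega^r>V$$
for every admissible trajectory that it generates. In this definition the system, the initial state and the disturbance may all depend on the entire input.

We first show that few words are compatible with a small data set.

**Lemma 1.** *Fix $f\in\mathcal F$ and $S\subset\mathcal X\times\mathcal U$ with $\operatorname{vol}S^{Kt}\le V$. Consider the trajectories of (1) with $|w(k)|\le2t$ and $z(k)\in S$ for $0\le k<Jb$. Their input words make up a fraction at most $q^n4^{-J}$ of all words of length $Jb$.*

*Proof.* Divide time into blocks of length $b$. Suppose that a block starts in the state cell with centre $\xi$ and has word $\alpha$. Take any $v\in\mathcal U^b$ with word $\alpha$. Compare the block with the disturbance-free trajectory that starts at $\xi$ and is driven by $v$. The state errors satisfy
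$$e_0\le t,\qquad e_{j+1}\le\lambda\max\{e_j,t\}+2t.$$
Hence $e_j\le(3\lambda)^jt\le Kt$ for $j\le b$. This has two consequences.

First, $(F_\ell(\xi,v),v_\ell)\in S^{Kt}$ for every $v$ with word $\alpha$. Each word has probability $q^{-mb}$. By Assumption 3, at most $\omega(V)q^{mb}$ words $\alpha$ can occur from a given state cell.

Second, the next block starts within $Kt$ of a point determined by $\xi$ and $\alpha$. It therefore starts in one of at most $(2K+2)^n\le G$ cells.

There are $q^n$ initial cells. The number of words is thus at most $q^n(G\omega(V)q^{mb})^J\le q^n4^{-J}q^{mbJ}$. ∎

This leads to the main result.

**Theorem 2.** *There is a constant $C$, depending only on $n,m,\lambda,\ell$, such that the following holds for every $q\ge2$.*

*(i) If $T\ge Cq^{n+m}$, an input with independent uniform samples is filling with probability at least $1-2^{-\lfloor T/b\rfloor}$.*

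*(ii) An input is filling if, for some $J$, its word contains as consecutive subwords more than a fraction $q^n4^{-J}$ of all words of length $Jb$.*

*(iii) A filling input that generates at least one admissible trajectory has length $T>V(4K+4)^{-(n+m)}q^{n+m}$.*

*Proof.* (i). If $f\in\mathcal F$ has an admissible trajectory, then $|f|\le2+2\lambda$ on $\mathcal X\times\mathcal U$. Among these maps choose a maximal family $\mathcal N$ whose members are more than $t$ apart in the uniform norm on $\mathcal X\times\mathcal U$. By (F1), $\mathcal N$ has at most $\exp(C_1q^{n+m})$ elements, where $C_1$ depends only on $n,m,\lambda$.

Suppose that an input is not filling, and take an admissible trajectory with $\operatorname{vol}\Omega^r\le V$. This is also a trajectory of some member of $\mathcal N$, with disturbance at most $2t$. Let $S$ be the union of the cells that meet $\Omega$. Then $S^{Kt}\subset\Omega^r$, so Lemma 1 applies with $J=\lfloor T/b\rfloor$.

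There are $2^{q^{n+m}}$ unions of cells. The probability that the input is not filling is therefore at most
$$\exp(C_1q^{n+m})\,2^{q^{n+m}}\,q^n\,4^{-J}.$$
This is at most $2^{-J}$ when $C$ is large enough.

(ii). Suppose that $\operatorname{vol}\Omega^r\le V$ for an admissible trajectory. Lemma 1, with $S=\Omega$, applies to every segment of length $Jb$ of this trajectory. This contradicts the hypothesis.

(iii). The set $\Omega^r$ is a union of $T$ cubes of side $2r=(4K+4)/q$. ∎

Point (ii) is a test on the input alone, like the Hankel rank test of the linear theory. The sequences in (F2), taken over the $q^m$ input cells with $L=Jb$ and maximal period, pass it when $4^J>q^n$. They are longer than the inputs in (i), whose order is optimal by (iii).

**Remark 2.** The dependence of $V$ on $\lambda$ cannot be improved in general. Consider the single-input strict-feedback systems
$$x_i(k+1)=x_{i+1}(k)+g_i(x_1(k),\dots,x_i(k)),\qquad i=1,\dots,n,\qquad x_{n+1}:=u. \tag{3}$$
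The $i$th component of $(F_n(x,v),v_n)$ equals $v_{i-1}$ plus a function of $x,v_0,\dots,v_{i-2}$. This map of $v$ preserves volume, so Assumption 3 holds with $\ell=n$ and $\omega(s)=2^{-n-1}s$. For this $\ell$ and $\omega$ we may take $V=c_n\lambda^{-n(n+1)}$.

Now let $\lambda\ge3$ and $g_i=(\lambda-1)x_i$, so that (3) belongs to $\mathcal F$. Extend any input by zero, and solve (3) backwards from $x(k)=0$, $k\ge T$. This gives an admissible trajectory with $|x_i|\le(\lambda-2)^{-(n+1-i)}$. Moreover, $z(k)$ is the image of $(x_1(k),\dots,x_1(k+n))$ under a fixed linear map of determinant one. For every input and every length, the data therefore lie in a fixed parallelepiped of volume $2^{n+1}(\lambda-2)^{-n(n+1)}$. As $r\to0$, no larger volume can be guaranteed. ∎

The volume bound yields the conditions needed for control design.

**Corollary 1.** *Let $Z$ be locally Lipschitz, and suppose that $\theta^\top Z$ vanishes only on a null set for each $\theta\ne0$. There are $\sigma>0$ and $q_0$, depending only on $Z$ and $\mathcal F$, with the following property. If $q\ge q_0$ and a filling input has length $T=\lceil Cq^{n+m}\rceil$, then every admissible trajectory satisfies Assumption 1 and*
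$$Z_{0,T}Z_{0,T}^\top\succeq\sigma^2TI,\qquad X_{1,T}X_{1,T}^\top\succeq\sigma^2TI. \tag{4}$$
*If moreover $\|d(k)\|\le\delta$ in (2), then Assumption 2 holds with $\gamma=\delta^2/\sigma^2$, and $\hat\Theta=X_{1,T}Z_{0,T}^\dagger$ satisfies $\|\hat\Theta-\Theta\|\le\delta/\sigma$.*

*Proof.* There is $s>0$ such that
$$\operatorname{vol}\{z\in[-2,2]^{n+m}:|\theta^\top Z(z)|\le2s\}\le V/2\qquad\text{whenever }\|\theta\|=1. \tag{5}$$
Otherwise (5) would fail along sequences $s_j\to0$ and $\theta_j\to\theta$. By the reverse Fatou lemma, $\theta^\top Z$ would then vanish on a set of volume at least $V/2$.

Take $q_0$ so large that $r\le1$ and $\|Z(z)-Z(z')\|\le s$ whenever $z\in\mathcal X\times\mathcal U$ and $|z-z'|\le r$. Fix a unit vector $\theta$. By (5), the cubes of radius $r$ around the samples with $|\theta^\top Z|\le s$ cover a volume at most $V/2$. Hence at least $V/(2(2r)^{n+m})$ samples have $|\theta^\top Z|>s$. This number is at least a fixed positive multiple of $T$, which proves the first bound in (4).

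The same argument applies to the dictionary $Z(z)=z$. Since $X_{1,T}X_{1,T}^\top\succeq X_{0,T}X_{0,T}^\top-nI$, Assumption 1 and the second bound follow after decreasing $\sigma$ and increasing $q_0$.

The last two claims follow from $D_{0,T}D_{0,T}^\top\preceq\delta^2TI$ and $\hat\Theta-\Theta=D_{0,T}Z_{0,T}^\dagger$. ∎

### 3.3 The length needed to ensure Assumption 1

For controllable single-input linear systems, $2n+1$ samples ensure Assumption 1. We now show that far longer experiments are unavoidable at fixed amplitude, even without noise.

Consider the systems (3) with $g_i$ smooth, $\lambda$-Lipschitz and zero at the origin. They all have a controllable linearization. Let $T^*(n,\lambda)$ be the least length of an input in $[-1,1]$ for which Assumption 1 holds on every trajectory in $\mathcal X$ of every such system.

**Theorem 3.** *For each $n\ge2$ there are $c_n,C_n>0$ such that*
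$$c_n\lambda^{n(n-1)/2}\le T^*(n,\lambda)\le C_n\lambda^{n(n+1)}\qquad\text{for all }\lambda\ge1.$$

The difficulty in the upper bound is that a linear relation among the data may have coefficients of very different sizes. We first normalize it by a Newton polygon argument.

Suppose that $\sum_{i=1}^{n+1}a_iz_i(k)=0$ with $a\ne0$, and let $R_h=6n\lambda\,16^h$ for $h=0,\dots,n+1$. The largest index that maximizes $|a_i|R_h^i$ is nondecreasing in $h$. It therefore takes the same value $j$ at two consecutive radii $R_h$ and $R_{h+1}$. With $\rho=4R_h$ we get $|a_i|\rho^i\le4^{-|i-j|}|a_j|\rho^j$ for all $i$. The relation can thus be written as
$$\sum_{i=1}^{n+1}c_i\rho^{-i}z_i(k)=0,\qquad c_j=1,\qquad\sum_{i\ne j}|c_i|\le\tfrac23. \tag{6}$$
Here $\rho$ is one of $n+1$ numbers between $24n\lambda$ and $\bar\rho=24n\lambda\,16^n$. Put $H=6(n+1)$.

**Lemma 2.** *Let $t>0$ and $L\ge1$ satisfy $2\rho^{-L-2}\le t$. Let $z(k),z'(k)\in[-1,1]^{n+1}$, $0\le k\le L$, be trajectories of two systems (3) whose nonlinearities $g_i,g_i'$ are $\lambda$-Lipschitz on $[-1,1]^i$. Suppose that they satisfy (6) with the same $\rho$ and $j$, and with coefficients $c$ and $c'$. If*
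$$|c-c'|\le t,\qquad|g_i-g_i'|\le t\rho^{i+1}\text{ on }[-1,1]^i,\qquad|x_i(0)-x_i'(0)|\le t\rho^i\qquad(i\le n),$$
*then $|z_i(k)-z_i'(k)|\le Ht\rho^{i+k}$ for all $i\le n+1$ and $k\le L$.*

*Proof.* Let $e_i(k)=\rho^{-i-k}(z_i(k)-z_i'(k))$ and $M=\max_{i,k}|e_i(k)|$. From (3) and (6),
$$|e_i(k+1)-e_{i+1}(k)|\le\lambda M/\rho+t,\qquad|e_j(k)|\le\tfrac23M+t.$$
By the first inequality, two entries with the same value of $i+k$ differ by at most $M/6+nt$.

Fix $p=i+k$. If $p\le n$, one such entry is $e_p(0)$, of modulus at most $t$. If $n<p\le L+1$, one such entry is $e_j(p-j)$, of modulus at most $\frac23M+t$. If $p\ge L+2$, all such entries have modulus at most $2\rho^{-p}\le t$. Hence $M\le\frac56M+(n+1)t$, that is, $M\le Ht$. ∎

*Proof of Theorem 3.* Throughout, $C_n$ denotes constants that depend only on $n$.

*Upper bound.* Put
$$\Gamma=(4H\bar\rho)^n,\qquad q=\lceil4\Gamma\rceil,\qquad t=\frac1{qH\bar\rho^{\,n+1}}.$$
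Then $t$ is of order $\lambda^{-2n-1}$. We can therefore fix $L\le C_n$ that meets the requirement of Lemma 2 for all possible $\rho$. Consider inputs with values in $q$ levels spaced $2/q$ apart. Call such an input *bad* if it generates a trajectory in $\mathcal X$ for which $z(0),\dots,z(T-1)$ do not span $\mathbb R^{n+1}$.

Each such trajectory satisfies a relation (6). Divide the tuples $(\rho,j,c,g_1,\dots,g_n)$ into classes, so that within a class $\rho$ and $j$ are constant and the first two inequalities assumed in Lemma 2 hold. The accuracy required of $g_i/\lambda$ is of order $\lambda^{i-2n-1}$. By (F1), the logarithm of the number of classes is at most
$$C_n\sum_{i=1}^n\lambda^{i(2n+1-i)}+C_n\log(1/t)\le C_n\lambda^{n(n+1)}.$$

Fix a class and partition $\mathcal X$ by a grid with sides $t\rho^i$. Suppose that two trajectories of the class are in the same grid box at a time $k<T-L$. By Lemma 2, their inputs at time $k$ differ by at most $Ht\rho^{n+1}\le1/q$, and so they are equal. Their next states differ by at most $H\rho$ grid steps in each coordinate. Each box thus determines the input and has at most $\Gamma$ successors.

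There are at most $(2/t+1)^n$ initial boxes, and $q^L$ choices for the last $L$ inputs. The fraction of bad inputs is therefore at most
$$\exp\big(C_n\lambda^{n(n+1)}\big)\,4^{-(T-L)}.$$
This is less than one for some $T\le C_n\lambda^{n(n+1)}$. Placing one more sample before an input that is not bad ensures that $X_{1,T}$ has full row rank too.

*Lower bound.* Given an input, we build a trajectory with $x_n\equiv0$. The other states store the leading digits of the input, together with a clock from which the remaining digits can be looked up.

Let $d=n-1$, $q\ge2$ and $\Lambda=8(q+1)$. We use numbers of the form
$$\sum_{h=1}^p8e_h\Lambda^{-h}+\theta\Lambda^{-p},\qquad e_h\in\{0,\dots,q\},\quad|\theta|\le2,$$
and call the $e_h$ their digits. Since $8q+2\le\Lambda$, the part after the $h$th digit has modulus at most $\Lambda^{-h}$ for $0\le h<p$. Looking at the first digit where two such numbers $y,y'$ with the same $p$ differ, we obtain
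$$|y-y'|\ge4|e_h-e_h'|\Lambda^{-h}\qquad\text{for every }h\le p. \tag{7}$$

For $h=1,\dots,d$, choose a prime $p_h\in(q^{d-h+1}/2,\;q^{d-h+1}]$ by Bertrand's postulate. These primes are distinct. By (F2), there is a sequence $\kappa_h$ with values in $\{1,\dots,q\}$ and period $p_h$ whose $p_h$ windows of length $d-h+1$ are distinct.

Take any input of length $T\le p_1\cdots p_d$, and set $u(T)=0$. Let $a_1(k),\dots,a_{d-1}(k)$ be the first digits of $(u(k)+1)/2$ in base $q$, so that the remainder lies in $[0,q^{-(d-1)}]$. For $0\le k\le T$, define
$$x_n(k)=0,\qquad x_d(k)=\sum_{h=1}^d8\kappa_h(k+d)\Lambda^{-h},$$
and, for $i=d-1,\dots,1$,
$$x_i(k)=\sum_{h=1}^i8\kappa_h(k+i)\Lambda^{-h}+\big(8a_i(k)+\theta_i(k)\big)\Lambda^{-i-1}.$$
The terms $\theta_i$ are defined backwards in time by
$$\theta_i(T)=0,\qquad\theta_i(k)=\Lambda^i\big(x_i(k+1)-x_{i+1}(k)\big).$$
The numbers $x_i(k+1)$ and $x_{i+1}(k)$ share their first $i$ digits. Hence $|\theta_i(k)|\le2$ by induction, and $x(k)\in\mathcal X$.

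For this sequence to solve (3), the values of the nonlinearities at time $k<T$ must be
$$g_i=\theta_i(k)\Lambda^{-i}\quad(i<d),\qquad g_d=x_d(k+1),\qquad g_n=-u(k).$$
We check that these values depend on the relevant states in a Lipschitz way. Let $\Delta$ denote the difference between two distinct times $k,k'<T$. The $h$th digits of $x_h,\dots,x_d$ form a window of $\kappa_h$. By (7),
$$k\not\equiv k'\pmod{p_h}\quad\Longrightarrow\quad|\Delta x|\ge4\Lambda^{-h}. \tag{8}$$
Since $0<|k-k'|<p_1\cdots p_d$, it follows that $|\Delta x|\ge4\Lambda^{-d}$.

- Let $i<d$. If all digits of $x_i$ agree at the two times, then $\Delta g_i=\Lambda\Delta x_i$. Otherwise $|\Delta g_i|\le4\Lambda^{-i}\le\Lambda|\Delta x_i|$ by (7).
- If the two values of $g_d$ first differ in digit $h$, then $k\not\equiv k'\pmod{p_h}$. Hence $|\Delta g_d|\le\Lambda^{1-h}\le\Lambda|\Delta x|$ by (8). Note that $\Delta x$ involves only $x_1,\dots,x_d$.
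- By (7), $|\Delta a_i|\le\Lambda^{i+1}|\Delta x|/4$. Using $\Lambda\le16q$ and $|\Delta x|\ge4\Lambda^{-d}$, we get
$$|\Delta g_n|\le2\sum_{i<d}q^{-i}|\Delta a_i|+2q^{-(d-1)}\le16^nq\,|\Delta x|.$$

All the prescribed values have modulus at most one, and $x_1(k)\ge6/\Lambda$. We may therefore add the conditions $g_i(0)=0$ and keep the Lipschitz constant $16^nq$.

Take $q=\lfloor\lambda/(2\cdot16^n)\rfloor$, and extend each $g_i$ with Lipschitz constant $\lambda/2$ (McShane, 1934). Mollify it, and restore the finitely many prescribed values with bump functions of fixed disjoint supports. If the mollification is fine enough, the result is smooth and $\lambda$-Lipschitz.

Assumption 1 fails because $x_n\equiv0$. Thus $T^*>p_1\cdots p_d\ge2^{-d}q^{n(n-1)/2}$. The values of $\lambda$ for which $q<2$ are covered by decreasing $c_n$. ∎

### 3.4 The inputs that ensure Assumption 1 without prior bounds

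By Theorem 3, no finite input works for all $\lambda$. We therefore consider a bounded infinite scalar input $u$, and ask whether Assumption 1 eventually holds.

Let $N(L,t)$ be the largest number of windows $(u(k),\dots,u(k+L-1))$ that are pairwise more than $t$ apart. Define
$$\dim u=\inf\big\{D\ge0:\ \text{for some }C,\ N(L,t)\le C^Lt^{-D}\text{ for all }L\ge1,\ 0<t\le1\big\},$$
with $\inf\emptyset=\infty$. Finiteness of $\dim u$ is Takens' condition that $\log N(L,t)/(L-\log t)$ be bounded.

**Theorem 4.** *Consider the systems (3) with $g_i\in C^1$ and $g_i(0)=0$, and let $u$ be bounded.*

*(i) If $\dim u>n$, every bounded trajectory of every such system of order $n$ satisfies Assumption 1 for all large $T$.*

*(ii) If $\dim u<\infty$, some such system of order at most $448\dim u+67$ has a bounded trajectory that violates Assumption 1 for every $T$.*

*Hence $u$ eventually ensures Assumption 1 on all bounded trajectories of all these systems if and only if $\dim u=\infty$.*

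For (ii) we need to generate $u$ by an autonomous system.

**Lemma 3.** *Let $\dim u<\infty$, and extend $u$ by zero to negative times. For some $d\le224\dim u+33$, there are $C^1$ maps $\varphi,\chi$ on $\mathbb R^d$ and a bounded sequence $\xi$ such that $\xi(k+1)=\varphi(\xi(k))$ and $u(k)=\chi(\xi(k))$ for all $k\in\mathbb Z$.*

*Proof.* The state will hold descriptions of the coming input at all accuracies. Each description is computed from a more accurate one, amplified, used and then erased.

Let $R=\lfloor7\dim u\rfloor+1$. The extension of $u$ adds at most $L$ windows of length $L$. Hence $N(L,t)\le C^Lt^{-D}$ for some $C$ and some $D<R/7$. Fix an integer $Q\ge3^{32}$ with $C^7Q^{7D}\le Q^R$. For $i\ge0$ put $L_i=2^i$ and $\varepsilon_i=Q^{-L_i}$, so that $\varepsilon_{i+1}=\varepsilon_i^2$.

*Step 1: the descriptions.* Let $W_i(\tau)$ be the window of length $7L_i$ that starts at time $\tau$. Choose a maximal set $\mathcal T_i$ of times whose windows $W_i$ are pairwise more than $\varepsilon_i^7$ apart. It has at most $\varepsilon_i^{-R}$ elements. For each $\tau$ choose $\pi_i(\tau)\in\mathcal T_i$ with $|W_i(\pi_i(\tau))-W_i(\tau)|\le\varepsilon_i^7$.

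For $p\in\mathbb Z$ put $p'=\lfloor p/2\rfloor-3$. Then $p-2p'\in\{6,7\}$, and $W_i(pL_i)$ is the part of $W_{i+1}(p'L_{i+1})$ at offset $(p-2p')L_i$. We claim that there are $\tau_{i,p}\in\mathcal T_i$ with
$$\tau_{i,p}=\pi_i\big(\tau_{i+1,p'}+(p-2p')L_i\big),\qquad|W_i(\tau_{i,p})-W_i(pL_i)|\le2\varepsilon_i^7. \tag{9}$$
Start at a level $I$ with $\tau_{I,p}=\pi_I(pL_I)$, and define the lower levels by the recursion. The error bound propagates because $2\varepsilon_{i+1}^7\le\varepsilon_i^7$. Since each $\mathcal T_i$ is finite, a diagonal subsequence as $I\to\infty$ gives (9) at all levels.

Fix an injection of $\mathcal T_i$ into $\{0,\varepsilon_i,\dots,1-\varepsilon_i\}^R$. We call the image $\mu_{i,p}$ of $\tau_{i,p}$ a *message of level $i$*.

*Step 2: the state.* Let $\nu(k)$ be the exponent of 2 in $k$, with $\nu(0)=\infty$. Define the gains
$$a(k)=2Q\,2^{-\nu(k)},\qquad a_i(k)=2Q\,2^{-\min\{\nu(k),i\}}.$$
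The message $\mu_{i,p}$ is *stored* at the times $(p-5)L_i\le k<(p+1)L_i$. It is *current* when $p=\lfloor k/L_i\rfloor$. Its amplitude starts at $\varepsilon_i^7$, and is multiplied by $a_i(k+1)$ in the step from $k$ to $k+1$. After $j<6L_i$ steps the amplitude is $\varepsilon_i^7Q^j2^e$, where
$$e=j-\sum_{h=1}^i\lfloor j/2^h\rfloor\in[0,i+6].$$
The amplitude thus lies in $[\varepsilon_i^7,\varepsilon_i^{3/4}]$, and it is at least $\varepsilon_i^2$ when the message is current.

We use 32 registers in $\mathbb R^R$, indexed by $(i\bmod4,\ p\bmod8)$. Each register holds the sum of its stored messages, multiplied by their amplitudes. It holds at most one message of each level. Let $y(k)$ collect the registers.

We also use the clock
$$c(k)=\sum_{j\ge0}3^{-j}\beta(k+j),$$
where $\beta(k)\in\{0,1\}$ is the parity of $\nu(k)$ and $\beta(0)=0$. It satisfies $c(k+1)=3c(k)-3\beta(k)$. If $\nu(k-k')=h<\infty$, there is $0\le j<2^{h+2}$ with $\nu(k+j)=h+1$, and then $\nu(k'+j)=h$. The first disagreement between the two series therefore gives
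$$|c(k)-c(k')|\ge3^{-2^{h+2}}. \tag{10}$$
Put $\xi=(c,y)$, so that $d=32R+1$. This sequence is bounded, and its points are distinct.

*Step 3: nearby states share their messages.* Let $\eta=|\xi(k)-\xi(k')|>0$ be small, and define $I$ by $\varepsilon_I\le\eta<\varepsilon_{I-1}$. Since $\varepsilon_{I-1}\le3^{-2^{I+4}}$, (10) gives $k\equiv k'\pmod{8L_I}$. The messages of levels $i\le I$ stored at the two times therefore form pairs with the same register, age and amplitude.

Fix a register, and suppose that its lowest unequal pair has level $i\le I$. This pair contributes a difference of size at least $\varepsilon_i^8$. All higher levels of the register together contribute at most $2\varepsilon_{i+4}^{3/4}=2\varepsilon_i^{12}\le\varepsilon_i^8/2$. It follows that:

- each pair contributes at most $2\eta$, and the sizes of these contributions add up to at most $3\eta$ in each register;
- unequal pairs have level at least $I-4$, because $\varepsilon_{i+3}=\varepsilon_i^8\le2\eta<\varepsilon_{I-2}$.

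An unequal current pair of level $i$ contributes at least $\varepsilon_i^3$. Since $\varepsilon_i^3>2\eta$ forces $i<I$, we conclude that
$$\varepsilon_i^3>2\eta\quad\Longrightarrow\quad\text{the current messages of level }i\text{ agree.} \tag{11}$$
The largest such $i$ satisfies $\varepsilon_i^6\le2\eta$. By (9),
$$|u(k)-u(k')|\le4\varepsilon_i^7\le4(2\eta)^{7/6}. \tag{12}$$

*Step 4: differentiability.* We estimate
$$y(k+1)-y(k'+1)-a(k+1)\big(y(k)-y(k')\big),$$
which has three kinds of terms.

- Levels above $I$ contribute $O(\varepsilon_{I+1}^{3/4})=O(\eta^{3/2})$.
- A stored pair of level $i\le I$ is either multiplied by $a_i(k+1)$ or erased, that is, multiplied by zero. Erasure occurs only when $L_i$ divides $k+1$. In both cases the multiplier differs from $a(k+1)$ by at most $2Q\,2^{-i}$. These pairs contribute $O(2^{-I}\eta)$.
- By (9), a message of level $i\le I$ first stored at time $k+1$ is determined by the parity of $p$ and the message of level $i+1$ that is current at time $k$. By (11), the new pair is equal unless $\varepsilon_i^6\le2\eta$. New messages have amplitude $\varepsilon_i^7$, so these pairs contribute $O(\eta^{7/6})$ in total.

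For $\eta<1/2$ we also have $\beta(k)=\beta(k')$. Put $J(k)=\operatorname{diag}(3,a(k+1),\dots,a(k+1))$. Since $I\to\infty$ as $\eta\to0$, we have shown that
$$\xi(k+1)-\xi(k'+1)=J(k)\big(\xi(k)-\xi(k')\big)+o(\eta),$$
uniformly in $k$ and $k'$. Moreover, $\|J(k)-J(k')\|\le2Q\,2^{-I}$. Now (F3) gives $\varphi$. Applied to (12) with zero derivative, it gives $\chi$. ∎

*Proof of Theorem 4.* (i). Dividing all variables by a constant preserves the form (3). We may thus assume that $|z(k)|\le1$, and the $g_i$ are $\lambda$-Lipschitz on the unit cube for some $\lambda\ge1$.

If Assumption 1 fails for arbitrarily large $T$, the vectors $z(k)$, $k\ge1$, satisfy a relation (6). Apply Lemma 2 to the trajectory started at two times $k,k'\ge1$, with any $t>|x(k)-x(k')|$. It shows that $u(k)$ and $x(k+1)$ are Lipschitz functions of $x(k)$. States at distance $\eta$ therefore give input windows of length $L$ at distance at most $C^L\eta$. Covering $\mathcal X$ by cubes of side $tC^{-L}$ yields $\dim u\le n$, a contradiction.

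(ii). Take $\xi$ from Lemma 3, and change coordinates affinely so that $\xi(k)\in[0,1]^d$. List its components one at a time, with offsets that mark their position:
$$s(dp+j)=2j+2+\xi_{j+1}\big(d(p-1)\big),\qquad0\le j<d.$$
Let $n=2d+1$ and $x(k)=(s(k),\dots,s(k+2d-1),0)$.

The entry $x_1(k)$ lies in $[2j+2,2j+3]$, where $j=k\bmod d$. The vector $x(k)$ contains, up to known offsets, all components of $\xi(d(p-1))$ for $p=\lceil k/d\rceil$. Since $d(p-1)<k$, for each $j$ both $s(k+2d)$ and $u(k)$ are $C^1$ functions of $x_1(k),\dots,x_{2d}(k)$.

The intervals $[2j+2,2j+3]$ are disjoint and avoid zero. Cutoff functions of $x_1$ therefore combine these expressions into $C^1$ functions $\psi_1,\psi_2$ that vanish near the origin, with $\psi_1=s(k+2d)$ and $\psi_2=u(k)$ along the sequence.

Set $g_i=0$ for $i<2d$, $g_{2d}=\psi_1$ and $g_n=-\psi_2$. Then $x$ is a bounded trajectory of (3) with $x_n\equiv0$, and $n\le448\dim u+67$. ∎

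### 3.5 Practical considerations

Inputs with finitely many values have dimension zero, and multisines have finite dimension. By Theorem 4, no such signal works for all $C^1$ strict-feedback systems, however long it is applied. An input with independent uniform samples has infinite dimension almost surely, because its windows are dense in every cube $[-1,1]^L$. When a Lipschitz bound is known, finitely many levels suffice, and the proofs of Theorems 2 and 3 say how many.

Corollary 1 gives nonlocal information. Suppose that $f=\Theta Z$ on $\mathcal X\times\mathcal U$, and fix a filling input of the stated length with $q=q_0$. For every disturbance with $\|w(k)\|\le\delta\le2/q_0$ and every trajectory in $\mathcal X$,
$$\|f(z)-\hat\Theta Z(z)\|\le\frac\delta\sigma\,\|Z(z)\|\qquad\text{for all }z\in\mathcal X\times\mathcal U.$$
This bound is linear in the noise level, and it vanishes at the origin when $Z(0)=0$. It can therefore be used in a robust design over the whole operating region.

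In this parametric case Lemma 1 also gives much shorter experiments. Suppose that $M$ bounds the Frobenius norm of $\Theta$, and also $\|Z\|$ on the box. The family $\mathcal N$ then has at most $(1+M^2q)^{nN}$ elements. If $\sigma_{\min}(Z_{0,T})<s/2$, with $s$ as in (5), the data lie in a set $\{|\theta^\top Z|\le s\}$ with $\theta$ in a fixed $s/(2M)$-net of the unit sphere. For $q\ge q_0$, Lemma 1 applies to these sets. Hence, except with probability at most
$$(1+M^2q)^{nN}\,(1+4M/s)^N\,q^n\,4^{-\lfloor T/b\rfloor},$$
a uniform random input gives $\sigma_{\min}(Z_{0,T})\ge s/2$ on all admissible trajectories of all these systems. Up to logarithms, the required length is $b$ times the number of parameters.

## 4. Conclusions

Informative experiments on nonlinear systems do not require scaling. For uniformly accessible Lipschitz systems whose state remains in a given box, a single input fills a fixed volume with data, at the optimal rate and under small worst-case disturbances. The price is length. For strict-feedback systems, the rank condition alone requires a number of samples that is a power of the Lipschitz constant, with an exponent of order $n^2$. For $C^1$ strict-feedback systems with no prior bounds, the inputs that always work on bounded trajectories are exactly those of infinite dimension.

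Several points remain open. Boundedness of the state is assumed rather than enforced. Theorem 2 bounds the volume of the explored region but does not prescribe its location, and its inputs of optimal length are random rather than explicit. The two exponents in Theorem 3 differ by a factor that tends to two as $n$ grows. Finally, the systems constructed in Theorem 4(ii) are only $C^1$. For $C^\infty$ systems we have proved that infinite dimension is sufficient, but not that it is necessary.
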